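\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\RR}{\mathbb R}
\newcommand{\ball}{\mathcal B}

\title{The Cost of Exactly Emulating\\ a Smoothly Identified Causal Manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An identification theorem for a chain event graph (CEG) or a Bayesian network expresses the effect of a manipulation as a function $f(\theta)$ of the law $\theta$ of what is observed in the idle system. We ask whether observed units can be turned, with $\theta$ unknown, into independent units having exactly the law $f(\theta)$, and how many are needed. For finite sample spaces, positive laws and $f$ of class $C^3$ near the model, we prove that this is possible if and only if
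\[
R(\theta)=\sup_{\theta'\neq\theta}\frac{\KL(f(\theta)\,\|\,f(\theta'))}{\KL(\theta\,\|\,\theta')}
\]
is finite, where $\theta'$ ranges over the model. No procedure reads on average fewer than $R(\theta)$ units per output. A single randomised procedure attains $R(\theta)$ in the long run, simultaneously at every $\theta$ near which the model is a $C^3$ manifold. Without auxiliary randomness, the optimal cost at these points is the larger of $R(\theta)$ and the ratio of the two entropies. We compute $R$ from the stages of a fully observed CEG and bound it for the back-door formula.
\end{abstract}

\section{Introduction}

The causal theory of Bayesian networks (BN's) tells us when the effect of a manipulation is a function of the law of the observed variables in the idle, that is unmanipulated, system \cite{HuangValtorta,Pearl,ShpitserPearl}. Riccomagno and Smith \cite{RS} began the corresponding theory for chain event graphs, and it was continued in \cite{Thwaites,TSR}. They closed by asking for the cheapest way of obtaining an effect from idle data.

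Their first identification lemma gives more than a formula. If a manipulation is forced to a position, then from that position onwards the idle units which happen to reach it \emph{are} a sample from the manipulated system. We can hand these units to someone who believes that the experiment was carried out, and every test or confidence interval designed for the experiment keeps its finite sample properties. Later identification theorems are stated only as identities between probabilities. This paper determines when such an identity can be carried out on the units themselves, and the least number of idle units that must be paid for each manipulated one.

\begin{example}\label{clinic}
A health authority records the district $Z$ of each patient, whether the patient enters a follow-up programme (the event $W$) and, if so, whether she recovers ($Y=1$). It is considering enrolling everybody. Suppose that the back-door formula holds, so that the recovery rate under this manipulation is
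\begin{equation}\label{backdoor}
\widehat{\Prob}(Y=1)=\sum_z \Prob(Z=z)\,\Prob(Y=1\mid W,Z=z).
\end{equation}
Write $e_z=\Prob(W\mid Z=z)$. One manipulated unit can be produced by matching: take the district of the next patient, wait for an enrolled patient from that district, and report her outcome. The result has exactly the law (\ref{backdoor}), although none of the probabilities is known. On average $1+\sum_z 1/e_z$ records are read.
\end{example}

\begin{example}[Continuation of Example~\ref{clinic}]\label{clinic2}
Suppose that one of two districts has a small share $\tau$ of the patients and has $e_z=\tau$, while the other has $e_z=1/2$. Matching costs more than $1/\tau$ records per output. Storing unused records for later does not cure this, because the small district is called for with frequency $\tau$ and supplies enrolled patients with frequency $\tau^2$. Ignoring the district changes the law of the output. Nevertheless we shall see that, when the recovery rates are not extreme, exact outputs can be produced at a long-run cost which stays bounded as $\tau\to0$.
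\end{example}

We call a procedure of this kind an \emph{emulator}. Our main result, Theorem~\ref{main}, applies to any finite model with positive observed law $\theta$ in which the effect is identified by a $C^3$ formula $f$. Hidden situations and constraints on the parameters are allowed. An emulator exists precisely when the divergence ratio $R(\theta)$ displayed in the abstract is finite. In that case $R(\theta)$ is a lower bound for the cost everywhere, and one emulator attains it asymptotically at all regular points of the model at once. For a CEG with freely varying primitive probabilities, almost every value of these probabilities gives a regular point. The lower bound is Wald's inequality \cite{Wald} combined with data processing. The content of the theorem is that there is no other obstruction.

Emulators for a single coin are known as Bernoulli factories. Keane and O'Brien \cite{KeaneOBrien} showed that a non-constant function has one if and only if it is continuous and polynomially bounded; see \cite{PaesLemeSchneider} for several parameters. The existence part of our theorem is a smooth multivariate form of their criterion. The tail of the number of inputs needed for one output is related to the smoothness of $f$ in \cite{HNP,NacuPeres}. Information lower bounds are matched in order of magnitude for particular classes of functions in \cite{Huber,Mendo}. For a stream of outputs and constant $f$, the entropy bound is attained \cite{Elias,KnuthYao}. Nacu and Peres \cite{NacuPeres} asked whether it can be approached for other functions, and singled out $f(\theta)=\theta^2$. Theorem~\ref{unrandomised} gives the optimal cost, measured in mean inputs per output, for every $C^3$ function from a closed subinterval of $(0,1)$ to $(0,1)$. We know of no earlier determination of this cost for a general class of functions.

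The problem also belongs to the comparison of experiments \cite{Blackwell}. With finitely many parameter values and fixed large sample sizes, exact conversion is governed by R\'enyi-type divergences \cite{FFHT,MPST}. With two parameter values, Kullback--Leibler divergences govern conversion when a vanishing error is allowed at one of them \cite{BST,WangWilde}, and they give the cost of sequentially sampling a Brownian motion \cite{MorrisStrack}. For smooth families, approximate conversion is described by Gaussian limit experiments \cite{LeCam}, and the first step of our construction is taken from that theory. The difficulty is to remove the error at a continuum of parameter values without paying for it. In causal inference, approximate samplers for identified effects are constructed in \cite{BGKMV,BGKRV}. Exact replay of logged transitions from queues is studied for fully observed decision processes in \cite{Mandel}.

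Section~\ref{sec:defs} gives the definitions and the lower bounds. Section~\ref{sec:coins} shows how idle units can be used to toss a coin with a prescribed unknown bias, and Section~\ref{sec:block} uses such coins to make a Gaussian approximation exact. The theorems and their consequences for CEG's and BN's are in Section~\ref{sec:main}.

\section{Chain event graphs and emulators}\label{sec:defs}

\subsection{Manipulations and manifest variables}

We use the terminology of \cite{RS}. The non-leaf vertices of a finite event tree are its \emph{situations}. They are partitioned into \emph{stages}, and all situations in a stage $s$ share one vector $\pi_s$ of positive \emph{primitive probabilities} on their outgoing edges. A unit follows a root-to-leaf path, whose probability is the product of the primitives along it. The CEG is obtained by merging situations with identical futures into \emph{positions}, and it has the same paths. A \emph{manipulation} replaces the distributions at some situations by known ones.

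Let $M$ and $Y$ be functions of the path. The \emph{manifest} variable $M$ is what we record on an idle unit. The \emph{effect} is the law of $Y$ in the manipulated system. After deleting impossible values, suppose that $M$ takes $d\ge2$ values and that $Y$ takes $d'\ge 2$ values. Let $\Delta_d$ be the simplex of strictly positive laws on $d$ points. As $\pi$ ranges over the values allowed by the modeller, the idle law $\theta$ of $M$ ranges over a set $\Theta\subseteq\Delta_d$, which we call the model.

\begin{definition}\label{smooth}
The effect is {\normalfont smoothly identified} if it equals $f(\theta)$ for all allowed $\pi$, where $f:U\to\Delta_{d'}$ is a $C^3$ map on an open subset $U$ of $\Delta_d$ containing $\Theta$.
\end{definition}

We assume this throughout. The theorems depend only on the pair $(\Theta,f)$, and $\Theta$ may be any non-empty subset of $U$. They therefore apply equally to causal BN's with hidden variables and to coins.

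\begin{definition}
A point of $\Theta$ is {\normalfont regular} if, near that point, $\Theta$ is a $C^3$ submanifold of $\Delta_d$, of any dimension and possibly with boundary.
\end{definition}

\begin{lemma}
If all positive primitive probabilities are allowed, then $\theta$ is regular for all $\pi$ outside the zero set of a non-zero polynomial in the free primitives.
\end{lemma}

\begin{proof}
The map $\pi\mapsto\theta$ is polynomial, so $\Theta$ is semialgebraic and is a finite disjoint union of semialgebraic analytic manifolds \cite{BCR}. A point which is not regular lies in the closure of a piece of less than maximal dimension, or in the frontier of a piece of maximal dimension. These sets have smaller dimension than $\Theta$. Hence some polynomial vanishes on them without vanishing on $\Theta$. Compose it with $\pi\mapsto\theta$.
\end{proof}

\subsection{Emulators}

Let $M_1,M_2,\ldots$ be independent with law $\theta$, and let $\omega$ be independent auxiliary randomness whose law does not involve $\theta$.

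\begin{definition}
An {\normalfont emulator} consists of stopping times $N_1\le N_2\le\cdots$ for the filtration $\sigma(\omega,M_1,\ldots,M_n)$, $n\geq 0$, and outputs $Y_1,Y_2,\ldots$, with $Y_m$ determined at time $N_m$. For every $\theta\in\Theta$ we require that the $N_m$ are almost surely finite and that the $Y_m$ are independent with law $f(\theta)$. The emulator is {\normalfont unrandomised} if it does not use $\omega$.
\end{definition}

Write $\KL(\theta\|\theta')=\sum_x\theta_x\log(\theta_x/\theta'_x)$, and write $H$ for Shannon entropy.

\begin{definition}
The {\normalfont exchange rate} at $\theta\in\Theta$ is
\[
R(\theta)=\sup_{\theta'\in\Theta\setminus\{\theta\}}\frac{\KL(f(\theta)\|f(\theta'))}{\KL(\theta\|\theta')},
\]
with $\sup\emptyset=0$. We also put $R_0(\theta)=\max\{R(\theta),\,H(f(\theta))/H(\theta)\}$.
\end{definition}

Each ratio is continuous in $\theta$ away from $\theta'$, so $R$ and $R_0$ are lower semicontinuous on $\Theta$.

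\begin{lemma}\label{lower}
Every emulator satisfies $\E_\theta N_m\ge mR(\theta)$ for all $m$ and all $\theta\in\Theta$. Every unrandomised emulator satisfies $\E_\theta N_m\ge mR_0(\theta)$.
\end{lemma}

\begin{proof}
Assume that $\E_\theta N_m<\infty$. The log-likelihood ratio of $(\omega,M_1,\ldots,M_{N_m})$ between $\theta$ and $\theta'\in\Theta$ is $\sum_{i\le N_m}\log(\theta_{M_i}/\theta'_{M_i})$. By Wald's identity its mean is $\E_\theta N_m\cdot\KL(\theta\|\theta')$. The first $m$ outputs are a function of these data, so this mean is at least $m\KL(f(\theta)\|f(\theta'))$. Similarly, the stopped sequence of units has entropy $\E_\theta N_m\cdot H(\theta)$. If the outputs are a function of that sequence alone, this entropy is at least $mH(f(\theta))$.
\end{proof}

Following \cite{KeaneOBrien}, call the effect \emph{polynomially bounded} if for some $b>0$
\begin{equation}\label{polybound}
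f_y(\theta)\ge(\min_x\theta_x)^b\qquad\text{for all $y$ and all }\theta\in\Theta .
\end{equation}

\begin{lemma}\label{necessary}
If an emulator exists, or if $R(p)<\infty$ for some $p\in\Theta$, then the effect is polynomially bounded.
\end{lemma}

\begin{proof}
In the first case, for each $y$ there is a finite word $x_1\ldots x_n$ on which the first output is $y$ with some probability $c>0$. Hence $f_y(\theta)\ge c\,\theta_{x_1}\cdots\theta_{x_n}$ on $\Theta$. In the second case, with $q=f(p)$,
\[
-q_y\log f_y(\theta)\le H(q)+\KL(q\|f(\theta))\le H(q)-R(p)\log\min_x\theta_x .
\]
Constant factors can be absorbed into $b$ because $\min_x\theta_x\le1/2$.
\end{proof}

\begin{example}\label{impossible}
Smooth identification does not by itself give an emulator. Let the root lead, with probabilities $\gamma$ and $1-\gamma$, to two situations in one stage with success probability $\alpha$. At the first the result is recorded. At the second a success leads to a position $w$ with success probability $\beta$, and we record only whether there were two successes. Thus
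\[
\theta=\bigl(\gamma\alpha,\ \gamma(1-\alpha),\ (1-\gamma)\alpha\beta,\ (1-\gamma)(1-\alpha\beta)\bigr).
\]
The effect of the manipulation forced to $w$ is given by the rational function $\beta=\theta_3(\theta_1+\theta_2)/\{\theta_1(\theta_3+\theta_4)\}$ on the open set $\Theta$. As $\beta\to1$ with $\alpha$ and $\gamma$ fixed, $\min_x\theta_x$ stays away from zero while $1-\beta\to0$. So (\ref{polybound}) fails and there is no emulator.
\end{example}

\section{Tossing coins with idle units}\label{sec:coins}

In this section $c$ and $C$ denote positive constants depending only on $d$. We write $\partial^i$ for the derivative of order $i$ and $\ball(v,\rho)$ for a closed ball, and we put
\[
\varphi(z)=\min\{|z|,|z|^2\},\qquad z\in\RR^d .
\]
Fix a smooth function $\chi:\RR^d\to[0,1]$ which equals $1$ on $\ball(0,1)$ and has support in the interior of $\ball(0,2)$.

\subsection{Probes}

It is convenient to work with $u=\log\theta\in\RR^d$, because $u$ can be observed with additive noise of known law. For each value $x$ of $M$ in turn, read fresh units until $x$ has appeared $r$ times. Attach an independent standard exponential variable to each unit read, and let $T_x$ be their sum. Then $\theta_xT_x$ has the Gamma law with shape $r$. Hence the vector $V$ with entries $\log(r/T_x)$ satisfies $V=u+\zeta$, where $\zeta$ has density
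\[
\gamma_r(z)=\Bigl(\frac{r^re^{-r}}{(r-1)!}\Bigr)^{d}e^{-r\Psi(z)},\qquad \Psi(z)=\sum_x(e^{-z_x}+z_x-1).
\]
We call $V$ a \emph{probe of size} $r$. It reads on average $r\sum_x1/\theta_x$ units. So the mean number of units read by a procedure made of probes is $\sum_x1/\theta_x$ times their mean total size.

We have $\Psi\ge c\varphi$, $|\partial\Psi|\le C(\Psi^{1/2}+\Psi)$ and $|\partial^2\Psi|+|\partial^3\Psi|\le C(1+\Psi)$. Therefore $|\partial^i\gamma_r|\le Cr^{i/2}(1+r\Psi)^3\gamma_r$ for $i\le 3$, and Stirling's formula gives
\[
|\partial^i\gamma_r(z)|\le Cr^{(d+i)/2}e^{-cr\varphi(z)},\qquad 0\le i\le3 .
\]
Each coordinate of $\E\zeta$ is $\log r$ minus the digamma function at $r$. It follows that
\begin{equation}\label{moments}
|\E\zeta|+\E|\zeta|^2\le C/r,\qquad \int|\partial^i\gamma_r|\le Cr^{i/2}\quad(0\le i\le3).
\end{equation}
If $r=\lceil\rho^{-5/2}\rceil$ then $r\rho^2\ge\rho^{-1/2}$. So for all small enough $\rho$ the same bound gives
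\begin{equation}\label{tail}
\int_{|z|>\rho}e^{1+\varphi(z)/\rho^2}\,|\partial^i\gamma_r(z)|\,dz\le\exp(-\rho^{-1/3})\qquad(0\le i\le3).
\end{equation}
The next two lemmas concern probes $u+\zeta$ at an arbitrary unknown point $u\in\RR^d$.

\subsection{Nearly fair coins}

For a $C^3$ function on $\RR^d$ put $\|g\|=1+\max_{1\le i\le3}\sup|\partial^ig|$. The proof below combines the geometric mixture of \cite{KeaneOBrien} with an approximation of higher order, in the spirit of \cite{HNP}.

\begin{lemma}\label{fair}
Let $g:\RR^d\to[2/5,3/5]$ have $\|g\|<\infty$. There is a procedure which, for every $u$, succeeds with probability $g(u)$ and uses a probe of mean size at most $C\|g\|^{2/3}$.
\end{lemma}

\begin{proof}
Let $A_rG(u)=\E G(u+\zeta)$, with $\zeta$ the noise of a probe of size $r$. This operator commutes with differentiation and does not increase the supremum norm. By (\ref{moments}), $\sup|G-A_rG|$ is at most $Cr^{-1}\sup(|\partial G|+|\partial^2G|)$, and also at most $Cr^{-1/2}\sup|\partial G|$. Apply the first bound to $\partial g$ and the second to $g-A_rg$. This gives
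\begin{equation}\label{third}
\sup|(I-A_r)^2g|\le C\|g\|r^{-3/2}.
\end{equation}
Put $\delta=1/100$, $g_0=g$ and $r_j=\lceil C_1\{(8/\delta)^j\|g\|\}^{2/3}\rceil$, and define
\[
k_j=2g_j-A_{r_j}g_j,\qquad
g_{j+1}=\frac{g_j-(1-\delta)A_{r_j}k_j}{\delta}=g_j+\frac{1-\delta}{\delta}(I-A_{r_j})^2g_j .
\]
Then $\|g_j\|\le(4/\delta)^j\|g\|$. For a large enough constant $C_1$, (\ref{third}) applied to $g_j$ gives $|g_{j+1}-g_j|\le2^{-j}/30$. So every $g_j$ takes values in $[1/3,2/3]$, every $k_j$ takes values in $[0,1]$, and
\[
g=\sum_{j\ge0}(1-\delta)\delta^jA_{r_j}k_j .
\]
Choose $j$ with probability $(1-\delta)\delta^j$, take a probe $V$ of size $r_j$, and succeed with probability $k_j(V)$. The mean size is as claimed because $\delta(8/\delta)^{2/3}<1$.
\end{proof}

\subsection{Coins with small probabilities}

We shall need coins whose success probability is very small, or very rapidly varying, far from the true parameter. Such behaviour must not be allowed to raise the cost at the true parameter unduly.

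Put $\rho_j=2^{-j}\rho_0$ and $\epsilon_j=\exp(-\rho_j^{-1/3})$. Here $\rho_0\le1$ depends only on $d$, and is so small that (\ref{tail}) holds for $\rho\le\rho_0$ and $\sum_{j\ge0}\epsilon_j\le1/100$. Let $O\subseteq\RR^d$ be open and let $h:O\to\RR$ be $C^3$.

\begin{definition}
A scale $\rho\in(0,\rho_0]$ is {\normalfont admissible} for $h$ at $v$ if
\begin{enumerate}
\item[(A1)] $\ball(v,4\rho)\subset O$, and $|\partial^ih|\le\rho^{-i}/100$ on this ball for $i=1,2,3$;
\item[(A2)] $h(u)\ge h(v)-1-\varphi(u-v)/\rho^2$ for all $u\in O$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{coin}
Suppose that $e^h\le1/2$ and that $|h(u)|/(1+|u|)$ is bounded on $O$. There is a procedure which succeeds with probability $e^{h(u)}$ for every $u\in O$, and whose mean total probe size is locally bounded on $O$. Whenever $\rho$ is admissible at $v$, this mean is at most $C\rho^{-5/2}$ for $u\in\ball(v,2\rho)$.
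\end{lemma}

\begin{proof}
\emph{Admissible scales.} At a given $v\in O$ all small enough scales are admissible. Indeed $h\ge h(v)-1$ near $v$, and elsewhere $h(v)-h(u)$ is at most a multiple of $\varphi(u-v)$ by the growth assumption. Moreover,
\begin{equation}\label{inherit}
\text{if $\rho$ is admissible at $v$, then every $\rho'\le\rho/8$ is admissible at every $v'\in\ball(v,3\rho)$.}
\end{equation}
Condition (A1) at $v'$ is immediate, and (A2) for $|u-v'|\le\rho$ follows from (A1) at $v$. For $|u-v'|>\rho$ we have $\varphi(u-v)\le16\varphi(u-v')$ and $\varphi(u-v')\ge\rho^2$. Since $h(v)\ge h(v')-0.03$, we get $h(u)\ge h(v')-1-17\varphi(u-v')/\rho^2$, which suffices.

\emph{Locating $u$.} Let $S_j$ be the Borel set of points at which $\rho_j$ is admissible. Take independent probes $V_j$ of sizes $r_j=\lceil\rho_j^{-5/2}\rceil$, $j=0,1,\ldots$, and stop at the first index $J$ with $V_J\in S_J$. Put
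\[
b_j(u)=\int_{\RR^d\setminus S_j}\gamma_{r_j}(v-u)\,dv,\qquad B_j(u)=\Prob_u(J\ge j)=\prod_{l<j}b_l(u).
\]
By (\ref{moments}), the product rule and the geometric growth of the $r_j$, we have $|\partial^iB_j|\le Cr_j^{i/2}$ for $i\le3$.

Suppose that $\rho$ is admissible at $v$, that $u\in\ball(v,2\rho)$ and that $\rho_{j-1}\le\rho/8$. Then $S_{j-1}\supseteq\ball(u,\rho_{j-1})$ by (\ref{inherit}). By (\ref{tail}), $b_{j-1}$ and its first three derivatives are at most $\epsilon_{j-1}$ at $u$. In this case we obtain the better bound
\begin{equation}\label{survive}
|\partial^iB_j(u)|\le C\epsilon_{j-1}r_j^{i/2}\qquad(0\le i\le3).
\end{equation}
In particular $J$ is almost surely finite for every $u\in O$, and
\begin{equation}\label{locatecost}
\E_u\sum_{j\le J}r_j=\sum_jr_jB_j(u)\le C\rho^{-5/2}\qquad\text{for }u\in\ball(v,2\rho).
\end{equation}

\emph{The error of the plug-in coin.} For $\psi\equiv1$ and for $\psi=\chi$ define on $O$
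\[
D_\psi(u)=e^{-h(u)}\E_u\Bigl[e^{h(V_J)}\psi\Bigl(\frac{u-V_J}{\rho_J}\Bigr)\Bigr]=e^{-h(u)}\sum_jB_j(u)I_j(u),
\]
where
\[
I_j(u)=\int_{S_j}e^{h(v)}\,\psi\Bigl(\frac{u-v}{\rho_j}\Bigr)\gamma_{r_j}(v-u)\,dv .
\]
For $v\in S_j$ the ratio $e^{h(v)-h(u)}$ lies in $[e^{-0.01},e^{0.01}]$ when $|u-v|\le\rho_j$, and it is always at most $e^{1+\varphi(u-v)/\rho_j^2}$. By (\ref{tail}), the event $|u-V_J|>\rho_J$ has probability at most $1/100$ and contributes at most $1/100$ to $D_\psi(u)$. Hence $0.9\le D_\psi\le1.1$ on $O$. The same two bounds on the ratio, with (\ref{moments}), (\ref{tail}) and $\rho_j^{-1}\le r_j^{1/2}$, give
\[
e^{-h(u)}|\partial^iI_j(u)|\le Cr_j^{i/2}\qquad(u\in O,\ 0\le i\le3).
\]

Now fix $l$ and $v\in S_l$, and let $u\in\ball(v,2\rho_l)$ and $1\le i\le3$. Using (\ref{survive}) for $j\ge l+4$, we find
\[
e^{-h(u)}\sum_j|\partial^i(B_jI_j)(u)|\le C\sum_{j\le l+3}r_j^{i/2}+C\sum_{j\ge l+4}\epsilon_{j-1}r_j^{i/2}\le Cr_l^{i/2},
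\]
and the series converges uniformly on the ball. By (A1), $e^h|\partial^ie^{-h}|\le Cr_l^{i/2}$ there as well. Therefore $D_\psi$ is $C^3$ inside the ball, with $|\partial^iD_\psi|\le Cr_l^{i/2}$.

\emph{Correcting the error.} For $v\in S_l$ put
\[
g_{l,v}(u)=\frac12+\frac12\,\chi\Bigl(\frac{u-v}{\rho_l}\Bigr)\frac{1-D_1(u)}{D_\chi(u)},
\]
with value $1/2$ outside $\ball(v,2\rho_l)$. This is a $C^3$ function from $\RR^d$ to $[2/5,3/5]$, and $\|g_{l,v}\|\le Cr_l^{3/2}$. Having found $J$ and $V_J$, toss a coin with the known probability $2e^{h(V_J)}$. Independently, use Lemma~\ref{fair} to toss a coin with probability $g_{J,V_J}(u)$. Succeed if both succeed. The probability of success is
\[
e^{h(u)}\Bigl\{D_1(u)+D_\chi(u)\,\frac{1-D_1(u)}{D_\chi(u)}\Bigr\}=e^{h(u)} .
\]
Given $J$ and $V_J$, the last probe has mean size at most $Cr_J$. So (\ref{locatecost}) gives the bounds on the cost.
\end{proof}

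For the rest of this section, and throughout Section~\ref{sec:block}, assume that the effect is polynomially bounded. Replace $U$ by its open subset on which $f_y(\theta)>(\min_x\theta_x)^{b+1}$ for all $y$; this still contains $\Theta$. For $u\in\RR^d$ let $\theta(u)$ be the law proportional to $(e^{u_x})_x$, and let $O=\{u:\theta(u)\in U\}$. We regard functions of $\theta$ as functions of $u\in O$. Then
\begin{equation}\label{growth}
|\log f_y(\theta(u))|/(1+|u|)\quad\text{is bounded on }O .
\end{equation}

\begin{definition}
A {\normalfont block procedure} of size $m$ reads a number of units whose mean is locally bounded for $\theta\in U$ and returns $m$ outputs. For every $\theta\in\Theta$ these are independent with law $f(\theta)$.
\end{definition}

\begin{corollary}\label{default}
There is a block procedure of size one. In particular an emulator exists and $R$ is finite on $\Theta$.
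\end{corollary}

\begin{proof}
Choose $y$ uniformly and accept it with probability $f_y(\theta)/2$, using Lemma~\ref{coin} and (\ref{growth}). Repeat until a value is accepted, which happens with probability $1/(2d')$ at each trial. Independent repetitions form an emulator, and Lemma~\ref{lower} applies.
\end{proof}

\section{Emulating a block of manipulated units}\label{sec:block}

Fix a regular point $p\in\Theta$ and a rational number $\lambda>R(p)$. Put $q=f(p)$ and $u_0=\log p$. Let $m\to\infty$ through values for which $\lambda m$ is an integer, and put
\[
\ell=\log m,\qquad \varepsilon=m^{-1/3}.
\]
Constants may now depend on $(\Theta,f)$, $p$ and $\lambda$, but on nothing else.

It is enough to generate the vector $k$ of counts of $m$ outputs, since these can then be arranged in a uniformly random order. Let $Q_\theta(k)$ be the multinomial law of $k$, with $m$ trials and probabilities $f(\theta)$. Let $P_\theta(n)$ be the multinomial law of the count vector $n$ of $\lambda m$ idle units. We use the local coordinates
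\[
t=\sqrt m\,(\theta-p),\qquad \xi=\frac{n-\lambda mp}{\sqrt m},\qquad \eta=\frac{k-mq}{\sqrt m},
\]
and call $k$ \emph{typical} if $|\eta|\le\ell$.

\subsection{The local information inequality}

Let $I_p(v)=\sum_xv_x^2/p_x$ be the Fisher information, and let $L$ be the derivative of $f$ at $p$. If $v$ is tangent to $\Theta$ at $p$, then $v$ or $-v$ is the initial velocity of a curve in $\Theta$. Letting $\theta'\to p$ along this curve in the definition of $R(p)$ gives
\begin{equation}\label{fisher}
I_q(Lv)\le R(p)\,I_p(v).
\end{equation}

We may assume that (\ref{fisher}) holds for all $v$ with zero sum. To see this, note that near $p$ the set $\Theta$ lies in the graph of a $C^3$ map from its tangent space to the $I_p$-orthogonal complement. Let $\varpi$ be the retraction onto this graph along the complement. Replace $f$ by $\chi_0\,(f\circ\varpi)+(1-\chi_0)f$, where $\chi_0$ is a smooth cut-off with small support which equals $1$ near $p$. This changes neither $f$ on $\Theta$ nor the validity of (\ref{growth}), and it composes $L$ with an $I_p$-orthogonal projection onto the tangent space.

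We record two more consequences of smoothness and (\ref{growth}). For all $u\in O$,
\begin{equation}\label{global}
|\log f(\theta(u))-\log q|\le C|u-u_0|,\qquad \KL(q\|f(\theta(u)))\le C\varphi(u-u_0).
\end{equation}
The second holds near $u_0$ because the divergence attains its minimum, zero, at $u_0$.

\subsection{The first pass}

The first pass reads $\lambda m$ units. Given their counts $n$, it returns $k$ with probability $w(n,k)$, and with the remaining probability it fails. It must rarely fail near $p$, and it must not return any $k$ too often at any point of the model.

\begin{lemma}\label{firstpass}
For large $m$ there are numbers $w(n,k)\ge0$, vanishing unless $k$ is typical and with $\sum_kw(n,k)\le1$, such that $F_\theta(k)=\sum_nP_\theta(n)w(n,k)$ has the following properties.
\begin{enumerate}
\item $F_\theta(k)\le(1-\varepsilon/2)\,Q_\theta(k)$ for all $\theta\in\Theta$ and all $k$.
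\item Uniformly for typical $k$ and $u\in\ball(u_0,2/\sqrt m)$,
\[
\partial_u^i\Bigl\{\frac{F_{\theta(u)}(k)}{Q_{\theta(u)}(k)}-(1-\varepsilon)\Bigr\}=o(\varepsilon m^{i/2})\qquad(0\le i\le3).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In matrices and densities, identify a vector with zero sum with the vector of all but its last coordinate. Let $\Sigma_p$ and $\Sigma_q$ be the inverses of the matrices of $I_p$ and $I_q$; they are the covariance matrices of single multinomial trials. Let $\phi_\Sigma$ be the centred Gaussian density with covariance $\Sigma$. By (\ref{fisher}), the squared operator norm of $\Sigma_q^{-1/2}L\Sigma_p^{1/2}$ is less than $\lambda$. So
\[
\Gamma=\Sigma_q-\lambda^{-1}L\Sigma_pL^{\top}
\]
is positive definite. Define
\[
w(n,k)=(1-\varepsilon)\,m^{-(d'-1)/2}\,\phi_\Gamma(\eta-L\xi/\lambda)\quad\text{if }|\xi|\le\ell^2\text{ and }|\eta|\le\ell,
\]
and $w(n,k)=0$ otherwise. A Riemann sum of mesh $m^{-1/2}$ for a fixed Gaussian density, or for one of its derivatives, differs from the integral by $O(m^{-1/2})$, uniformly in the position of the grid. Hence $\sum_kw(n,k)\le1$ for large $m$.

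\emph{Parameters near $p$.} For $|t|\le\ell^3$, $|\xi|\le\ell^2$ and $|\eta|\le\ell$,
\begin{equation}\label{lclt}
\begin{split}
P_\theta(n)&=m^{-(d-1)/2}\,\phi_{\lambda\Sigma_p}(\xi-\lambda t)\,\{1+O(\ell^9/\sqrt m)\},\\
Q_\theta(k)&=m^{-(d'-1)/2}\,\phi_{\Sigma_q}(\eta-Lt)\,\{1+O(\ell^9/\sqrt m)\},
\end{split}
\end{equation}
and the first three $t$-derivatives of the error terms obey the same bound. At $t=0$ this is Stirling's formula. For other $t$ use
\begin{equation}\label{logQ}
\log\frac{Q_\theta(k)}{Q_p(k)}=-m\KL(q\|f(\theta))+\sqrt m\sum_y\eta_y\log\frac{f_y(\theta)}{q_y},
\end{equation}
and expand the first term to second order and the second term to first order in $t$. Since $f$ is $C^3$, the remainders and their first three derivatives are $O(\ell^9/\sqrt m)$. The argument for $P_\theta(n)$ is the same.

By the choice of $\Gamma$,
\[
\phi_{\lambda\Sigma_p}(\xi-\lambda t)\,\phi_\Gamma(\eta-L\xi/\lambda)=\phi_{\Sigma_q}(\eta-Lt)\,\phi_\Omega(\xi-\mu),
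\]
where the conditional covariance $\Omega$ is fixed and the conditional mean $\mu$ is linear in $(t,\eta)$. Therefore, for typical $k$ and $|t|\le\ell^3$,
\begin{equation}\label{ratio}
\frac{F_\theta(k)}{Q_\theta(k)}=(1-\varepsilon)\,m^{-(d-1)/2}\sum_{|\xi|\le\ell^2}\phi_\Omega(\xi-\mu)\,\{1+O(\ell^9/\sqrt m)\},
\end{equation}
with error terms as in (\ref{lclt}). The right-hand side is at most $(1-\varepsilon)\{1+O(\ell^9/\sqrt m)\}$. Since $\ell^9/\sqrt m=o(\varepsilon)$, this proves Item~1 for $|t|\le\ell^3$.

If $u\in\ball(u_0,2/\sqrt m)$ then $t=O(1)$ and $\mu=O(\ell)$, so the restriction $|\xi|\le\ell^2$ has a negligible effect on the Riemann sums of $\phi_\Omega$ and its derivatives. The derivatives of $\phi_\Omega$ integrate to zero. So (\ref{ratio}) minus $1-\varepsilon$ is $O(\ell^9/\sqrt m)$, together with its first three $t$-derivatives. The chain rule gives Item~2.

\emph{Parameters far from $p$.} Let $\theta\in\Theta$ have $|t|>\ell^3$, and put $z=\log\theta-\log p$. Then $|z|\ge|\theta-p|>\ell^3/\sqrt m$, so
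\[
\KL(p\|\theta)=\sum_xp_x(e^{z_x}-1-z_x)\ge c\varphi(z)\ge c|z|\ell^3/\sqrt m .
\]
For $|\xi|\le\ell^2$ and typical $k$, the definition of $R(p)$, (\ref{global}) and (\ref{logQ}) give
\begin{align*}
\log\{P_\theta(n)/P_p(n)\}&\le-\lambda m\KL(p\|\theta)+\sqrt m\,\ell^2|z|,\\
\log\{Q_\theta(k)/Q_p(k)\}&\ge-R(p)\,m\KL(p\|\theta)-C\sqrt m\,\ell|z| .
\end{align*}
Consequently
\[
\frac{F_\theta(k)}{Q_\theta(k)}\le\frac{F_p(k)}{Q_p(k)}\exp\Bigl(-\sqrt m\,|z|\bigl\{c(\lambda-R(p))\ell^3-\ell^2-C\ell\bigr\}\Bigr).
\]
For large $m$ the exponential is at most one, and Item~1 follows from the case $\theta=p$.
\end{proof}

The last step uses the whole supremum in $R(p)$, and not only its local part (\ref{fisher}).

\subsection{The second pass}

When the first pass fails, we must draw $k$ from the law proportional to $Q_\theta-F_\theta$. Near $p$ this is needed with probability $O(m^{-1/3})$, so we can afford any cost of order $o(m^{4/3})$.

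\begin{lemma}\label{block}
For large $m$ there is a block procedure of size $m$ with the following form. It reads $\lambda m$ units and uses only their counts, reads $N'$ further units, chooses a count vector, and arranges the outputs uniformly at random. Uniformly for $|\log\theta-u_0|\le1/(m\ell)$, it satisfies $\E_\theta N'=o(m)$.
\end{lemma}

\begin{proof}
Let $\iota:\RR\to\RR$ be smooth, with $\iota(s)=s$ for $s\ge\varepsilon/2$ and $\varepsilon/4\le\iota(s)\le\varepsilon/2$ for $s\le\varepsilon/2$. For $u\in O$ and $\theta=\theta(u)$ put
\[
G_k(u)=Q_\theta(k)\,\iota\bigl(1-F_\theta(k)/Q_\theta(k)\bigr).
\]
Then $\varepsilon Q_\theta(k)/4\le G_k(u)\le Q_\theta(k)$. For $\theta\in\Theta$, Item~1 of Lemma~\ref{firstpass} gives $G_k(u)=Q_\theta(k)-F_\theta(k)$.

Let $\sigma$ be the law which with probability $1-m^{-3}$ is uniform on the typical count vectors, and with probability $m^{-3}$ is uniform on all count vectors. Define
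\[
a_k(u)=\frac{\beta(u)\,G_k(u)}{\varepsilon\,\ell^{d'}\sigma_k},\qquad
\beta(u)=\exp\bigl\{-(d'+4)\,\ell\,\bigl(1-\chi(\sqrt m(u-u_0))\bigr)\bigr\}.
\]
The second pass repeatedly proposes $k$ from $\sigma$ and accepts it with probability $a_k(\log\theta)$, until a proposal is accepted.

\emph{The coins exist.} We check that $a_k\le1/2$ on $O$ for large $m$. Always $\sigma_k\ge m^{-3}(m+1)^{-d'}$. Outside $\ball(u_0,2/\sqrt m)$ we have $\beta=m^{-d'-4}$, which suffices. Inside this ball, an atypical $k$ has $Q_\theta(k)\le Ce^{-c\ell^2}$ by Hoeffding's inequality, which also suffices. For typical $k$ and $u$ inside the ball, Item~2 of Lemma~\ref{firstpass} and (\ref{lclt}) give $G_k\le C\varepsilon m^{-(d'-1)/2}$, while $\sigma_k\ge c(\sqrt m\,\ell)^{-(d'-1)}$. Thus $a_k\le C/\ell$. By (\ref{growth}), each $h_k=\log a_k$ has at most linear growth. So Lemma~\ref{coin} supplies the coins.

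\emph{Exactness.} A trial ends in acceptance with probability
\begin{equation}\label{accept}
\sum_k\sigma_ka_k(u)\ge\beta(u)/(4\ell^{d'}),
\end{equation}
and the accepted $k$ has law proportional to $G_k(u)$. Since $\beta\ge m^{-d'-4}$, the mean cost is locally bounded on $U$. For $\theta\in\Theta$ the first pass fails with probability $\sum_kG_k(u)$. So the two passes together return $k$ with probability $F_\theta(k)+G_k(u)=Q_\theta(k)$.

\emph{The cost of a typical proposal.} We claim that for typical $k$ and large $m$ the scale $\rho=m^{-1/2}\ell^{-2}$ is admissible for $h_k$ at $u_0$. Put $z=u-u_0$. On $|z|\le m^{-1/2}$ we have $\beta=1$. There (\ref{logQ}) shows that $\log Q_\theta(k)$ has first derivative $O(\ell\sqrt m)$ and second and third derivatives $O(m)$. By Item~2 of Lemma~\ref{firstpass}, $G_k/Q_\theta(k)=\varepsilon\{1+o(1)\}$, and its logarithm has $i$th derivative $o(m^{i/2})$. Hence
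\[
|\partial^ih_k|\le C\ell m^{i/2}\qquad(|z|\le m^{-1/2},\ i=1,2,3).
\]
This gives (A1). It also gives (A2) on this ball, because $C\ell\sqrt m|z|\le1+C^2\ell^2m|z|^2$. For $|z|>m^{-1/2}$ we have $m\varphi(z)\ge\sqrt m|z|\ge1$, and by (\ref{global}) and (\ref{logQ})
\[
h_k(u_0)-h_k(u)\le C\ell+C\ell\sqrt m\,|z|+Cm\varphi(z)\le m\ell^4\varphi(z)=\varphi(z)/\rho^2 .
\]
The claim follows. Near $u_0$ the coin therefore has mean total probe size at most $Cm^{5/4}\ell^5$.

\emph{The cost of an atypical proposal.} Here $G_k=Q_\theta(k)$. The first three derivatives of $h_k$ are $O(m)$ on $|z|\le m^{-1/2}$, and $h_k(u_0)-h_k(u)\le Cm|z|$ on $O$ by (\ref{global}). So the scale $1/(m\ell)$ is admissible at $u_0$ for large $m$. Near $u_0$ the coin has mean total probe size at most $C(m\ell)^{5/2}\le m^3$, and it is called for with probability at most $m^{-3}$.

\emph{The total cost.} Let $|\log\theta-u_0|\le1/(m\ell)$. By Item~2 of Lemma~\ref{firstpass} and Hoeffding's inequality, the first pass fails with probability at most $3\varepsilon$. By (\ref{accept}), the second pass makes on average at most $4\ell^{d'}$ trials. Wald's identity gives
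\[
\E_\theta N'\le C\varepsilon\,\ell^{d'}m^{5/4}\ell^5=Cm^{11/12}\ell^{d'+5}=o(m).\qedhere
\]
\end{proof}

\section{An emulation theorem}\label{sec:main}

\begin{theorem}\label{main}
For a smoothly identified effect the following are equivalent:
\begin{itemize}
\item[(i)] an emulator exists;
\item[(ii)] $R(\theta)<\infty$ for some $\theta\in\Theta$;
\item[(iii)] $R(\theta)<\infty$ for every $\theta\in\Theta$;
\item[(iv)] the effect is polynomially bounded.
\end{itemize}
Every emulator has $\E_\theta N_m\ge mR(\theta)$ for all $m$ and all $\theta\in\Theta$. If the conditions hold, there is one emulator with $\E_\theta N_m<\infty$ for all $m$ and all $\theta\in\Theta$, and with
\[
\lim_{m\to\infty}\frac{\E_\theta N_m}{m}=R(\theta)\qquad\text{at every regular }\theta .
\]
The convergence is uniform on compact sets of regular points.
\end{theorem}

\begin{proof}
The equivalences follow from Lemma~\ref{necessary} and Corollary~\ref{default}, and the lower bound is Lemma~\ref{lower}. It remains to combine the block procedures.

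Let $s$ be a positive integer and $p$ a regular point, and put $\gamma=R(p)+1/s$. By Lemma~\ref{block} with $R(p)<\lambda<\gamma$, there are a block procedure and a radius $r>0$ such that the mean cost per output is at most $\gamma$ on $\Theta\cap\ball(p,3r)$. By lower semicontinuity we can take $r$ so small that $\gamma\le R(\theta)+2/s$ on this set. For each $s$, countably many of the open balls with centres $p$ and radii $r$ cover the regular points. List the corresponding procedures, for all $s$, as $i=1,2,\ldots$, with data $(p_i,r_i,\gamma_i)$. Let procedure $0$ be that of Corollary~\ref{default}; if there are no regular points it is the only one needed.

Let $K_1\subseteq K_2\subseteq\cdots$ be compact subsets of $U$ whose interiors cover $U$. Let $c_j\ge1$ bound the mean cost of one block of each of the procedures $0,\ldots,j$ on $K_j$. By Chebyshev's inequality there is $n_j$ such that, whatever $\theta$ is, the empirical law $\bar\theta$ of $n_j$ units satisfies
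\begin{equation}\label{pilot}
|\bar\theta-\theta|\le\min_{1\le i\le j}r_i
\end{equation}
with probability at least $1-1/(jc_j)$. Let $m_j\ge j(n_{j+1}+c_{j+1})$ be a common multiple of the sizes of the procedures $0,\ldots,j$.

The emulator works in epochs $j=1,2,\ldots$. In epoch $j$ it computes $\bar\theta$ from $n_j$ fresh units. Among the indices $1\le i\le j$ with $|\bar\theta-p_i|\le2r_i$ it chooses one with least $\gamma_i$, and it chooses $0$ if there is none. It runs the chosen procedure repeatedly on fresh units until $m_j$ outputs have been produced.

Let $\theta\in\Theta$. Conditionally on everything that precedes it, each block consists of independent outputs with law $f(\theta)$. So this is an emulator, and $\E_\theta N_m<\infty$.

Now let $\theta$ be regular and fix $s$. Choose $i$ with $|\theta-p_i|<r_i$ and $\gamma_i\le R(\theta)+2/s$, and let $j\ge i$ be so large that $\theta\in K_j$. When (\ref{pilot}) holds, the index $i$ is eligible. The chosen index $i'$ then has $\gamma_{i'}\le\gamma_i$ and $|\theta-p_{i'}|\le3r_{i'}$. So the blocks of epoch $j$ cost on average at most $R(\theta)+2/s+1/j$ per output. The finitely many earlier epochs have finite mean cost. If the $m$th output falls in epoch $j$, then the pilot samples and the last, partly used, block add at most $n_1+\cdots+n_j+c_j$. This is $o(m)$ by the choice of the $m_j$. Hence $\limsup\E_\theta N_m/m\le R(\theta)+2/s$ for every $s$.

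On a compact set of regular points finitely many indices $i$ suffice for each $s$, and all these bounds are uniform.
\end{proof}

\begin{theorem}\label{unrandomised}
Theorem~\ref{main} holds for unrandomised emulators with $R$ replaced by
\[
R_0(\theta)=\max\Bigl\{R(\theta),\ \frac{H(f(\theta))}{H(\theta)}\Bigr\}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lower} and the preceding proof, we only need unrandomised versions of the procedures of Corollary~\ref{default} and Lemma~\ref{block}, the latter for $\lambda>R_0(p)$. Measure entropy in bits. We use three classical facts.
\begin{itemize}
\item Independent fair bits can be made from fresh units, at a mean cost per bit which is locally bounded in $\theta$ \cite{vonNeumann}.
\item A known finite law can be sampled from fair bits, using on average at most its entropy plus $2$ bits \cite{KnuthYao}. For the uniform law on $S$ points, at least $\log_2S$ bits are always used.
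\item From a uniform element of a set of size $S$ one can extract a string which, given its length, is uniform. Its length is at most $\log_2S$ and has mean at least $\log_2S-3$ \cite{Elias}.
\end{itemize}

A randomised procedure with finitely many possible results can be described by the conditional probability of stopping after each word read, and the conditional law of the result given the word on which it stops. Neither involves $\theta$. So it can be run with a bounded mean number of fair bits for each unit read, plus the bits for the result. With the first fact, this deals with Corollary~\ref{default}.

In Lemma~\ref{block}, the order of the first $\lambda m$ units is not used. Given their counts $n$, it is uniform on a set whose size $S(n)$ is a multinomial coefficient. Extract a string from it, and prolong the string when necessary with bits made from fresh units. This gives a sequence of independent fair bits, independent of $n$ and of the units read in the second pass. Use it as the auxiliary randomness. The law of the outputs is unchanged, and the mean cost is still locally bounded on $U$.

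Let $\theta\in\Theta$ satisfy $|\log\theta-u_0|\le1/(m\ell)$. Choosing $k$ takes on average $O(\E_\theta N'+\log m)=o(m)$ bits. Arranging the outputs takes $\log_2S(k)$ bits, up to an error bounded in $L^1$. By Stirling's formula and the law of large numbers,
\[
\log_2S(n)=\lambda mH(p)+o(m),\qquad \log_2S(k)=mH(q)+o(m)
\]
in $L^1$, uniformly for these $\theta$. Since $\lambda H(p)>H(q)$, the mean number of bits that must be made from fresh units is $o(m)$. So the block costs $\lambda m+o(m)$ units.
\end{proof}

\begin{example}
Let $M$ and $Y$ be binary, with success probabilities $\theta$ and $\theta^2$. The obvious emulator reads a second unit only when the first is a success, and costs $1+\theta$. If $\Theta=(0,1)$, then letting $\theta'\to1$ gives $R(\theta)\ge1+\theta$, so this emulator is optimal. If $\Theta$ is a non-degenerate closed subinterval of $(0,1)$, then letting $\theta'\to\theta$ gives $R(\theta)\ge4\theta/(1+\theta)$, and $R(\theta)$ tends to this value as the interval shrinks to $\theta$. At $\theta=1/2$ the value is $4/3$. On a short interval around $1/2$ the optimal cost is therefore below the obvious cost $3/2$, and well above the entropy ratio, which is about $0.81$.
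\end{example}

In contrast with Example~\ref{impossible}, the formulae of the standard graphical identification theorems can always be carried out.

\begin{corollary}\label{positive}
Suppose that each probability in the effect is obtained from the coordinates of $\theta$ and positive constants by sums, products and quotients. Then the effect is smoothly identified and the conditions of Theorem~\ref{main} hold. This applies to the back-door formula for CEG's, and to every nonparametrically identifiable interventional law in a causal BN with hidden variables whose observed variables are finite and have a positive joint law.
\end{corollary}

\begin{proof}
Divide each expression by their sum, which is one on $\Theta$. Each $f_y$ is then a ratio of polynomials with positive coefficients, and $f$ is a smooth map from $\Delta_d$ to $\Delta_{d'}$. The numerator is at least one of its terms and the denominator is bounded, so (\ref{polybound}) holds. The complete identification algorithm of \cite{HuangValtorta,ShpitserPearl} returns an expression of this form for every identifiable interventional law.
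\end{proof}

When whole paths are observed, the exchange rate is set by a single stage. For a stage $s$, let $\nu(s)$ be the mean number of its situations visited by an idle unit. Let $\widehat\nu(s)$ be the mean number of its unmanipulated situations visited by a manipulated unit.

\begin{corollary}\label{stages}
Consider any manipulation of a CEG in which all positive primitive probabilities are allowed, and let both $M$ and $Y$ be the whole path. Then every point of $\Theta$ is regular, and the optimal long-run cost is
\[
R=\max_s\frac{\widehat\nu(s)}{\nu(s)},
\]
where $s$ ranges over the stages with at least two edges.
\end{corollary}

\begin{proof}
Each primitive probability is a ratio of sums of path probabilities. So Corollary~\ref{positive} applies, and $\pi\mapsto\theta$ is a smooth embedding. The divergence between the idle laws for $\pi$ and $\pi'$ is $\sum_s\nu(s)\KL(\pi_s\|\pi'_s)$. The divergence between the manipulated laws is $\sum_s\widehat\nu(s)\KL(\pi_s\|\pi_s')$. Their ratio is at most the stated maximum, with equality when $\pi'$ differs from $\pi$ only at a maximising stage.
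\end{proof}

This is the rate at which queues of recorded edges, one for each stage, are consumed by a replay method like that of \cite{Mandel}. The advantage of the general construction appears when only an outcome is wanted. In Example~\ref{clinic}, write $\alpha_z=\Prob(Z=z)$ and $\mu_z=\Prob(Y=1\mid W,Z=z)$.

\begin{corollary}\label{bd}
In the setting of Example~\ref{clinic}, let $\Theta$ consist of all positive laws of the record.
\begin{enumerate}
\item For emulating the pair $(Z,Y)$, with probabilities $\alpha_z\mu_z$ and $\alpha_z(1-\mu_z)$, the optimal long-run cost is $\max_z1/e_z$.
\item For emulating $Y$ alone, at a point where $\kappa\le\mu_z\le1-\kappa$ for all $z$ and some $\kappa>0$, the optimal long-run cost $R$ satisfies
\[
2\kappa\sum_z\frac{\alpha_z}{e_z}\le R\le\frac{13}{\kappa^3}\sum_z\frac{\alpha_z}{e_z},
\]
whatever the number of values of $Z$.
\end{enumerate}
\end{corollary}

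\begin{proof}
All points are regular and Corollary~\ref{positive} applies, so we have to evaluate the exchange rate. Write $\operatorname{kl}$ for the divergence between Bernoulli laws. In the supremum we may take $e'_z=e_z$, and the denominator is then
\[
\delta=\KL(\alpha\|\alpha')+\sum_z\alpha_ze_z\operatorname{kl}(\mu_z\|\mu_z').
\]
For Item~1 the numerator is the same expression without the factors $e_z$, and the result follows as in Corollary~\ref{stages}.

For Item~2 put $\psi=\sum_z\alpha_z\mu_z$ and $A=\sum_z\alpha_z/e_z\ge1$. Take $\alpha'=\alpha$ and $\mu'_z=\mu_z+t\mu_z(1-\mu_z)/e_z$, and let $t\to0$. This gives
\[
R\ge\frac{\sum_z\alpha_z\mu_z(1-\mu_z)/e_z}{\psi(1-\psi)}\ge2\kappa A .
\]

For the upper bound, the inequalities of Pinsker and Cauchy--Schwarz give
\[
|\psi'-\psi|\le\tfrac12\sum_z|\alpha_z-\alpha_z'|+\sum_z\alpha_z|\mu_z-\mu_z'|\le\sqrt{(1+A)\delta/2}\le\sqrt{A\delta}.
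\]
If $A\delta\le\kappa^2/4$, then $\psi'(1-\psi')\ge\kappa/4$, and so
\[
\operatorname{kl}(\psi\|\psi')\le\frac{(\psi-\psi')^2}{\psi'(1-\psi')}\le\frac{4A\delta}{\kappa}.
\]
Otherwise let $G=\{z:e_z\ge1/(2A)\}$, which has $\alpha(G)\ge1/2$ by Markov's inequality. We have
\[
\sum_{z\in G}\alpha_z\log\frac{\alpha_z}{\alpha'_z}\le\delta+1,\qquad
\kappa\log\frac1{\mu_z'}\le\operatorname{kl}(\mu_z\|\mu_z')+\log2 .
\]
By Jensen's inequality,
\[
-\log\psi'\le\log2+\frac1{\alpha(G)}\sum_{z\in G}\alpha_z\log\frac{\alpha_z}{\alpha_z'\mu_z'}
\le\log2+2(\delta+1)+\frac{2(2A\delta+\log2)}{\kappa}.
\]
The same bound holds for $-\log(1-\psi')$, and hence for $\operatorname{kl}(\psi\|\psi')$. Since $1\le4A\delta/\kappa^2$ and $\kappa\le1/2$, it is at most $13A\delta/\kappa^3$.
\end{proof}

\begin{example}[Continuation of Example~\ref{clinic2}]
Matching from scratch pays for the sum of the inverse propensities $1/e_z$. Any exact method which also produces the district pays for their maximum. For the outcome alone, when the true recovery rates lie in $[\kappa,1-\kappa]$, the cost is of the order of their mean. For the two districts this mean is $\tau/\tau+2(1-\tau)<3$. The emulator is not told $\tau$ or $\kappa$, and it remains exact for all positive laws.
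\end{example}

\section{Discussion}

Under the conditions of Theorem~\ref{main}, an observational study with a flexible sample size can stand in for the experiment. Any analysis planned for $m$ manipulated units can be applied to the emulated ones, with the same error probabilities. As always, this rests on the causal hypotheses which give the formula $f$. Emulation does not test them.

The theorem can also be read as a comparison of experiments. Suppose that every point of $\Theta$ is regular. Then $\theta$ can be converted exactly into $f(\theta)$, at a long-run cost of at most one unit per output throughout the model, if and only if $f$ increases no Kullback--Leibler divergence between points of $\Theta$. The further R\'enyi conditions which arise for fixed sample sizes \cite{FFHT,MPST} disappear when only the mean sample size is charged.

The limit of the divergence ratio as $\theta'\to\theta$, maximised over directions, is a ratio of Fisher informations. For a binary outcome it is the information bound for estimating the effect from an idle unit, divided by the variance of a manipulated one. The amount by which $R(\theta)$ exceeds this local value is the price of being exact at distant points of the model. It is zero in Corollary~\ref{stages}, positive for $\theta^2$ on $(0,1)$, and infinite in Example~\ref{impossible}.

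The exchange rate also offers a criterion for the search over functions of the measurements proposed in \cite{RS}. Among manifest variables which smoothly identify an effect, the cheapest for exact emulation in the long run, at a regular point, is the one which minimises the price of a record multiplied by $R$.

Several questions remain. At points which are not regular we have only a lower bound for the long-run cost. The construction uses long blocks, and we have neither bounded its computing time nor determined the least cost of a single output. We have not shown that $C^3$ smoothness is needed, and the proofs use the finiteness of the sample spaces.

\end{document}
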